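\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\mathrm{vc}}

\begin{document}

\title{Scheduling D-Iteration: approximating the optimal diffusion
sequence on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling D-Iteration}
\institute{}
\maketitle

\begin{abstract}
D-Iteration computes PageRank by diffusing fluid from one node at a time,
in any order. We study how close an efficient scheduler can come to the
best order for a given graph. Let $\OPT$ be the least number of diffusions
that brings the error certificate of D-Iteration down to $\eps$. For every
fixed $\eta>0$, we give a randomized algorithm that finds a sequence of
$\OPT^{1+o(1)}\log(2/\eps)$ diffusions reaching $(1+\eta)\eps$. It runs in
time polynomial in the input size and in $\OPT$, and the guarantee is
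uniform over all weighted directed graphs, damping factors and default
distributions. Conversely, take $n$ nodes, damping $1-n^{-2}$ and a fixed
$\eps\le1/2$. Then no constant factor is achievable in deterministic
polynomial time unless $\mathrm{P}=\mathrm{NP}$. A factor
$n^{\Omega(1/\log\log n)}$ is unavoidable in randomized polynomial time
unless 3-SAT formulas of size $m$ can be decided in randomized time
$O(2^{m^{\xi}})$ for every $\xi>0$.
\end{abstract}

\section{Introduction}

PageRank \cite{PBMW} ranks the nodes of a directed graph by the time that a
damped random walk spends on them. D-Iteration \cite{HHM} computes it with
one elementary operation: select a node, record the fluid that it holds,
and send a fraction $d$ of this fluid along its outgoing links. The amount
of fluid left in the graph certifies the precision of the result.

Every fair order of the nodes leads to the same limit, but the speed depends
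heavily on the order. Hong \cite[Section~4.1]{Hong} posed the search for an
optimal diffusion sequence as an open problem. The question returns for
the Red Light Green Light method \cite{ABL,AGL}, and as an optimal control
problem in \cite{FPR}. Schedulers are usually compared with each other or
with a worst-case bound. This does not tell how much a better scheduler
could still gain on the graph at hand.

In this paper we compare a scheduler with the optimum of each instance. Let
$\OPT(\eps)$ be the length of a shortest sequence whose certificate is at
most $\eps$. With logarithms in base $2$, write
\[
\psi(c)=\sqrt{\log\log\log c\,/\log\log c}\,.
\]
For every fixed $\eta>0$, Theorem~\ref{thm:main} gives a randomized algorithm
that reaches $(1+\eta)\eps$ with $c^{1+O(\psi(c))}\log(2/\eps)$ diffusions,
where $c$ is the maximum of $\OPT(\eps)$ and a constant. Its running time is
polynomial in $c$ and in the input size. It needs no assumption on the graph,
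and its ratio has no factor $1/(1-d)$. In contrast, the greedy scheduler can
lose a factor $\Omega(n)$ on $n$ nodes when $d$ is close to $1$.

Theorem~\ref{thm:hard} shows that a loss of this kind is necessary. Assume
that, for some $\xi>0$, 3-SAT has no randomized algorithm with running time
$O(2^{m^\xi})$. Take a fixed $\eps\le1/4$, allow the precision $2\eps$, and
let $d\le1-n^{-2}$. The two theorems then place the best ratio achievable in
randomized polynomial time between
\[
n^{\Omega(1/\log\log n)}\qquad\text{and}\qquad
n^{O\left(\sqrt{\log\log\log n/\log\log n}\right)} .
\]

These results concern the complexity of scheduling. Our algorithm has very
large constants, and planning a sequence with it costs more than solving the
PageRank equation directly. Its guarantee is of interest when $1/(1-d)$ grows
with the graph. For fixed $d$, $\eps$ and $\eta$, the greedy scheduler is
already within a constant factor (Section~\ref{sec:greedy}).

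Section~\ref{sec:challenge} defines the problem and reviews earlier work.
Section~\ref{sec:algo} describes and analyses the scheduler.
Section~\ref{sec:hard} proves the lower bound, and
Section~\ref{sec:conclusion} lists what remains open.

\section{The scheduling challenge}\label{sec:challenge}

\subsection{Definition}

Let $P$ be the diffusion matrix of a weighted directed graph on a set $V$ of
$n$ nodes. It is nonnegative and its columns sum to at most $1$. Given a
damping factor $0<d<1$ and a distribution $Z$, the PageRank vector solves
$x=dPx+(1-d)Z$. We write $Q=dP$. We use $|\cdot|$ for the $L_1$ norm of a
vector and for the length of a sequence.

D-Iteration starts from the fluid $F=(1-d)Z$ and the history $H=0$. A
\emph{diffusion} of $v$ adds $F(v)$ to $H(v)$ and replaces $F$ by
$F+F(v)(Qe_v-e_v)$. For a finite sequence $\sigma$ of nodes, which we also
view as a word, let $F_\sigma$ and $H_\sigma$ be the resulting vectors. Put
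\[
r(\sigma)=\frac{|F_\sigma|}{1-d},\qquad
\OPT(\eps)=\min\{|\sigma|:\ r(\sigma)\le\eps\}.
\]
We have $|x-H_\sigma|\le r(\sigma)$, with equality when $P$ is stochastic
\cite{HHM}. From now on the fluid is divided by $1-d$, so that it starts
from $Z$.

Fluid can be seen as the law of a hidden token, as in \cite{FPR,ABL}. Draw a
walk $W=w_1w_2\cdots$ as follows. The node $w_1$ has a given law $\nu$. From
$v$, the walk goes to $u$ with probability $Q_{u,v}$ and ends with the
remaining probability. The token starts on $w_1$. Each time the node that
holds it is diffused, it moves to the next node of $W$, or disappears if
there is none. Let
\[
a_\sigma(W)=\max\{j:\ w_1\cdots w_j\text{ is a subsequence of }\sigma\}.
\]

\begin{lemma}\label{lem:token}
After $\sigma$, the token has been diffused $a_\sigma(W)$ times, and the
fluid left from $\nu$ is the law of its position. The mass of this fluid is
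the probability that $W$ is not a subsequence of $\sigma$.
\end{lemma}

\begin{proof}
The token matches each letter of $W$ with its earliest available occurrence
in $\sigma$, which embeds the longest possible prefix. The event that it sits
on $w_{j+1}$ depends only on $w_1,\dots,w_{j+1}$. Its next move therefore
follows $Q$, and its law is updated exactly as the fluid is. \qed
\end{proof}

In particular, inserting letters in $\sigma$ never decreases $a_\sigma(W)$ and
never increases the mass left. We compare two sequences through
\[
\Delta_\nu(\tau,\sigma)=\Pr\big(a_\tau(W)>a_\sigma(W)\big),
\]
and we write $\Delta_u$ when $\nu=e_u$. Clearly
\begin{equation}\label{eq:triangle}
\Delta_\nu(\tau,\sigma)\le\Delta_\nu(\tau,\sigma')+\Delta_\nu(\sigma',\sigma).
\end{equation}
The number $\Delta_\nu(\tau,\sigma)$ can be computed exactly in polynomial
time. One uses backward recursion on triples made of the current node and the
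last matched positions in $\tau$ and in $\sigma$.

\subsection{Round-Robin}

Repeating a permutation of the nodes gives
$r(\sigma)\le d^{\lfloor|\sigma|/n\rfloor}$ \cite{HHM}. Hence
$\OPT(\eps)\le n\lceil\ln(1/\eps)/(1-d)\rceil$. A worst-case bound of the same
type holds for the first-in first-out version \cite{WGWZ} of the push
algorithm of \cite{ACL}. Compared with the optimum, Round-Robin loses at most
a factor $n$, because $c$ rounds contain every sequence of length $c$.

\subsection{Greedy}\label{sec:greedy}

The greedy scheduler diffuses a node with the most fluid. Appending an optimal
sequence to any $\sigma$ leaves at most $\eps$. So at least $r(\sigma)-\eps$
of the fluid lies on the nodes that the optimal sequence uses, and a greedy
step removes at least $(1-d)(r(\sigma)-\eps)/\OPT(\eps)$. Thus greedy reaches
$(1+\eta)\eps$ within $\lceil\OPT(\eps)\ln(1/(\eta\eps))/(1-d)\rceil$ steps.

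When $d$ is close to $1$, greedy can be far from optimal. Take the path
$1\to2\to\dots\to n$, with $Z(i)$ proportional to $n+i$ and $d=1-1/(4n^2)$.
The sequence $1,2,\dots,n$ removes all the fluid. Since $(n+i)d^n>n+i-1$,
greedy carries the fluid of node $i$ to the end of the path before it touches
node $i-1$. It needs $\Omega(n^2)$ steps to reach $r\le1/2$.

\subsection{Other approaches}

The closest work on the optimum itself is that of Florescu, Peres and R\'acz
\cite{FPR}. They count the diffusions needed to move a given mass out of a
set. They give a general upper bound, proportional to the volume of the set
times the exit time, and sharp estimates for lattices, the comb and trees.
Optimal schedules for a small mean-field model are computed numerically in
\cite{ABL}, and energy-based rules are proposed in \cite{AGL}. Zhou et al.\
\cite{Zhou} choose a cyclic order by maximizing the number of forward links,
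and observe that this substitute objective is NP-hard. Some recent local
algorithms gain speed by solving linear systems on active sets \cite{CWY},
which takes them outside the class of diffusion sequences. We know of no
earlier $n^{o(1)}$ guarantee relative to $\OPT$ that covers all directed
graphs with $1/(1-d)$ polynomial in $n$.

Several of our tools are borrowed. Viewing a schedule as a word that must
contain paths is standard for relaxation algorithms, see for instance
\cite{Frisk}. Lemma~\ref{lem:order} is classical potential theory \cite{KSK}.
Lemma~\ref{lem:lottery} is the stable lottery theorem of Cheng, Jiang,
Munagala and Wang \cite{CJMW}, with walks as voters (see also \cite{CLRVW}).
We include both proofs. Guessing on large pieces while recursing on small ones
is in the spirit of \cite{ABS}. Amplifying a hardness gap by products was done
for shortest common supersequences by Jiang and Li \cite{JL}. Their result
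does not apply here, because our words must come from a Markov chain on the
alphabet itself.

\section{A near-optimal scheduler}\label{sec:algo}

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1]$. There are a constant $c_\eta$ and a randomized algorithm
with the following property. Given rational $P$, $d$, $Z$ and $\eps\in(0,1)$,
let $c=\max\{\OPT(\eps),c_\eta\}$. With probability at least $2/3$, the
algorithm stops within a time polynomial in $c$ and in the input size, and
returns a sequence $\sigma$ such that
\[
r(\sigma)\le(1+\eta)\eps
\qquad\text{and}\qquad
|\sigma|\le c^{\,1+O(\psi(c))}\log(2/\eps).
\]
The constant in the exponent is absolute.
\end{theorem}

The proof only uses that $Q$ is substochastic and that $\OPT(\eps)$ is finite.
This gives the first two of the following remarks.
\begin{itemize}
\item The theorem applies to the problem of \cite{FPR} on any finite set, by
deleting the mass that leaves the set.
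\item Diffusing $v$ may have a positive integer cost $c_v$ given in unary, such
as its number of outgoing links. Replace $v$ by a path of $c_v$ nodes whose
inner moves have probability $1$. A sequence of cost $c$ becomes a sequence of
length $c$. Conversely, in a sequence for the new chain, keep every $c_v$-th
letter of the path of $v$ and read it as $v$. Every crossing of the path
contains a kept letter. So the new sequence leaves no more fluid, and its cost
is at most the old length.
\item If $Z$ is uniform and $\eps\le1/(2n)$, the factor $1+\eta$ can be removed.
An optimal sequence then halves the mass of every fluid vector, so
$\OPT(\eps/2)\le2\,\OPT(\eps)$.
\end{itemize}

The algorithm builds, for each node $u$ and each budget $c$, a random sequence
that keeps up with \emph{every} sequence of length $c$ on most walks from $u$.
Pieces with small budgets are assembled into pieces with large ones. The main
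step is Lemma~\ref{lem:cover}, which shows that pieces built for a few sampled
nodes serve the whole fluid.

\subsection{Definition}

Fix a large integer $C$. Set $J=\lceil\log\log C\rceil^2$ and $g=10J$. Let $q$
be the largest integer with $g^{66q^2}\le\log C$, and set
\begin{gather*}
\delta=1/q,\qquad K=g^{9q},\qquad\Lambda=8gK,\\
B_0=0,\qquad B_1=2,\qquad B_{k+1}=\lceil B_k^{1+\delta/2}\rceil\quad(k\ge1).
\end{gather*}
For $C$ large enough, $\delta=\Theta(\psi(C))$ and
\begin{equation}\label{eq:param}
\Lambda^{2q+4}\le\log C\le2^g,\qquad B_J>gC .
\end{equation}
Indeed, $\Lambda\le g^{11q}$ and $2q+4\le6q$. Moreover
$\log B_J\ge2^{\delta(J-1)/2}\ge2\log C$, because
$\delta\ge(\log\log C)^{-1/2}$.

\paragraph{Lotteries.}
For $u\in V$ and $1\le c\le C$ we construct a \emph{lottery} $U(u,c)$, that is,
a random sequence with an explicitly listed law. Its length is always at most
$g^9c^{1+\delta}$. We call it \emph{valid} if
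\begin{equation}\label{eq:valid}
\E\,\Delta_u\big(\tau,U(u,c)\big)\le1/g
\qquad\text{for every $\tau$ with $|\tau|\le c$.}
\end{equation}
The lottery $U(u,1)$ is the single letter $u$, which is valid.

\paragraph{Passes.}
Let $\mu$ be a distribution on $V$ and let $1\le b\le C$. Let $k^*\le J$ be the
least index with $B_{k^*}>gb$. Put
\[
m_k=g^3B_k,\qquad b_1=b,\qquad
b_k=\min\{b,\lfloor gb/B_{k-1}\rfloor\}\quad(2\le k\le k^*).
\]
A \emph{pass} for $(\mu,b)$ consists of the stages $k=k^*,k^*-1,\dots,1$, in
this order. Stage $k$ draws $m_k$ nodes from $\mu$ and, for each drawn node $u$,
appends a draw of $U(u,b_k)$. All these draws are independent.

Stage $k$ is \emph{dense} if $B_{k-1}\ge\Lambda^{2q}$, and \emph{sparse}
otherwise. An \emph{enlarged pass} is the same as a pass, except that each dense
stage draws $\Lambda m_k$ nodes.

\paragraph{Candidates.}
Let $\nu$ be a distribution, $2\le c\le C$ and $b=\lceil c/K\rceil<c$. A
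\emph{candidate} for $(\nu,c)$ starts as the empty sequence and is built in
$\lceil c/b\rceil\le K$ \emph{phases}. Each phase repeats the following step $g$
times: compute the fluid $f$ that the current sequence leaves from $\nu$, and
append an enlarged pass for $(f/|f|,b)$. The construction stops early if $f=0$.

The lottery $U(u,c)$ will be extracted from a list of candidates for $(e_u,c)$.

\subsection{Progress of one pass}

Consider a chain on the states $1,\dots,b$ that only moves forward, with
substochastic matrix $A$. Each state carries a label in $V$. The letter $v$
diffuses all the states labelled $v$ at once, and $S_\sigma f$ is the fluid that
$\sigma$ leaves from $f$. As in Lemma~\ref{lem:token}, $|S_\sigma f|$ is the mass
of the paths whose label word is not a subsequence of $\sigma$.

Let $\Gamma=(I-A)^{-1}$. Then $\Gamma f(t)$ is the mass of the paths from $f$
that visit $t$.

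\begin{lemma}\label{lem:order}
Let $f$ and $f'$ be nonnegative vectors.
\begin{enumerate}
\item[(a)] If $\Gamma f\le\Gamma f'$, then $|S_\sigma f|\le|S_\sigma f'|$ for
every $\sigma$.
\item[(b)] If $\Gamma f(t)\le\Gamma f'(t)$ whenever $f(t)>0$, then
$\Gamma f\le\Gamma f'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Pi_v$ be the diagonal projection on the states labelled $v$. Then
$S_v=I-(I-A)\Pi_v$, so
\[
\Gamma S_vf=(I-\Pi_v+\Pi_vA)\,\Gamma f .
\]
The matrix in parentheses is nonnegative, so every letter preserves the
inequality. Finally $|f|=\mathbf 1^{\top}(I-A)\Gamma f$, and the row vector
$\mathbf 1^{\top}(I-A)$ is nonnegative.

(b) Use induction on $t$. If $f(t)=0$, then
$\Gamma f(t)=(A\Gamma f)(t)\le(A\Gamma f')(t)\le\Gamma f'(t)$, because row $t$ of
$A$ only involves earlier states. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
Assume that the lotteries with budgets at most $b$ are valid. For every $\mu$ and
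every $\tau$ with $|\tau|\le b$, a pass $\pi$ for $(\mu,b)$ satisfies
$\E\,\Delta_\mu(\tau,\pi)\le1/2$.
\end{lemma}

\begin{proof}
\emph{The chain of positions.} Record the positions of $\tau$ at which the token
is diffused. They form a forward chain on $1,\dots,|\tau|$, in which $t$ has the
label $\tau_t$. From $t$, one draws the successor $v$ of $\tau_t$ in the walk and
goes to the next occurrence of $v$ in $\tau$. The path ends if the walk ends or
if there is no such occurrence.

Let $f_u$ be the unit mass on the first occurrence of $u$ in $\tau$, or $0$ if
there is none. The label word of the path is the prefix of $W$ of length
$a_\tau(W)$. Therefore
\[
\Delta_\mu(\tau,\sigma)=|S_\sigma\bar f|,
\qquad\text{where }\bar f=\E_{u\sim\mu}f_u .
\]

\emph{Regions.} Put $p_u=\Gamma f_u$ and $p=\Gamma\bar f=\E_{u\sim\mu}p_u$. For
$u$ in the support of $\mu$, define
\[
R_{u,k}=\{t:\ p_u(t)>B_k\,p(t)\}.
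\]
By Markov's inequality at each position,
\begin{equation}\label{eq:region}
\E_{u\sim\mu}|R_{u,k}|\le b/B_k\qquad(k\ge1).
\end{equation}
Start the path from $f_u$, and let $f_{u,k}$ be the law of its first state outside
$R_{u,k}$. This law has mass less than $1$ if the path can end earlier. Note that
$f_{u,0}=0$.

The number $\Gamma f_{u,k}(t)$ is the probability of visiting $t$ at or after this
exit, so $\Gamma f_{u,k}\le p_u$. On the support of $f_{u,k}$ we have
$p_u\le B_kp$. Lemma~\ref{lem:order}(b), applied with $f'=B_k\bar f$, gives
\begin{equation}\label{eq:cap}
\Gamma f_{u,k}\le\min\{p_u,\ B_k\,p\}\qquad\text{at every position.}
\end{equation}
Let $\bar f_k=\E_{u\sim\mu}f_{u,k}$. Let $\pi_k$ be the concatenation of the stages
$k,\dots,1$, and let $\Phi_k=\E|S_{\pi_k}\bar f_k|$, with $\Phi_0=0$. We claim that
\begin{equation}\label{eq:step}
\Phi_k\le\Phi_{k-1}+4/g\qquad(1\le k\le k^*).
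\end{equation}

\emph{The samples dominate the fluid.} Let $u_1,\dots,u_m$ be the $m=m_k$ nodes of
stage $k$, and let $U_1,\dots,U_m$ be the sequences drawn for them. Define
\[
O=\Big\{t:\ \Gamma\bar f_k(t)\le
\frac1m\sum_{j=1}^m\Gamma f_{u_j,k}(t)+\frac{p(t)}g\Big\}.
\]
The average in this formula has mean $\Gamma\bar f_k(t)$. By \eqref{eq:cap}, its
variance is at most $B_kp(t)^2/m=p(t)^2/g^3$. Chebyshev's inequality gives
$\Pr(t\notin O)\le1/g$ for each $t$; if $p(t)=0$, then $t\in O$ always. So the
expected mass of $\bar f_k$ outside $O$ is at most $1/g$.

Let $h$ be the restriction of $\bar f_k$ to $O$. By \eqref{eq:cap}, the inequality
\[
\Gamma h\le\Gamma\Big(\frac1m\sum_{j=1}^m f_{u_j}+\frac1g\,\bar f\Big)
\]
holds on $O$. By Lemma~\ref{lem:order}(b), it holds everywhere. We now apply
Lemma~\ref{lem:order}(a), and use that $\pi_k$ contains each $U_j\pi_{k-1}$ as a
subsequence. This yields
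\begin{equation}\label{eq:sample}
\Phi_k\le\frac2g+\frac1m\sum_{j=1}^m\E\big|S_{U_j\pi_{k-1}}f_{u_j}\big| .
\end{equation}

\emph{Each sample leaves its next region.} We have $|R_{u_j,k-1}|\le b_k$ with
probability at least $1-1/g$. This is trivial for $k=1$, and it follows from
\eqref{eq:region} for $k\ge2$. Fix a value $u_j=u$ with this property, and let
$\tau'$ consist of the letters of $\tau$ at the positions of $R_{u,k-1}$.

Cut the path at its exit from $R_{u,k-1}$. The label word of the first part is a
prefix of $W$ and a subsequence of $\tau'$. By \eqref{eq:valid} applied to $\tau'$,
it is a subsequence of $U_j$ except with probability $1/g$. The second part is a
path started from $f_{u,k-1}$. Hence, for fixed $\pi_{k-1}$,
\[
\E\big|S_{U_j\pi_{k-1}}f_u\big|\le1/g+\big|S_{\pi_{k-1}}f_{u,k-1}\big| .
\]
Since $\pi_{k-1}$ is independent of $(u_j,U_j)$, each expectation in
\eqref{eq:sample} is at most $2/g+\Phi_{k-1}$. This proves \eqref{eq:step}.

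Finally, \eqref{eq:region} shows that $R_{u,k^*}$ is empty except with probability
$b/B_{k^*}<1/g$. When it is empty, $f_{u,k^*}=f_u$. Thus
$\E|S_\pi\bar f|\le\Phi_{k^*}+1/g\le(4J+1)/g\le1/2$. \qed
\end{proof}

\subsection{From passes to candidates}

To keep up with $\tau$, one would like to sample from the part of the fluid that
lags behind $\tau$. This part is unknown. In dense stages we can afford to
oversample. In sparse stages there are so few samples that all of them hit the
lagging part with a noticeable probability.

\begin{lemma}\label{lem:cand}
A candidate $\sigma$ for $(\nu,c)$ has length at most $g^7c^{1+\delta}$. If the
lotteries with budgets less than $c$ are valid, then for every $\tau$ with
$|\tau|\le c$,
\[
\Pr\big(\Delta_\nu(\tau,\sigma)\le1/(2g)\big)\ge1/C .
\]
\end{lemma}

\begin{proof}
\emph{Length.} Let $\lambda=1$ if $b=1$, and $\lambda=g^9$ otherwise. Each draw of
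$U(u,b_k)$ has length at most $\lambda b_k^{1+\delta}$. Stage $1$ has length at most
$2g^3\lambda b^{1+\delta}$. For $k\ge2$,
\[
m_k\lambda b_k^{1+\delta}
\le2g^3B_{k-1}^{1+\delta/2}\,\lambda\,(gb/B_{k-1})^{1+\delta}
\le2g^5\lambda b^{1+\delta}B_{k-1}^{-\delta/2}.
\]
In a dense stage $B_{k-1}^{\delta/2}\ge\Lambda$, which pays for the oversampling. So
an enlarged pass has length at most
$2Jg^5\lambda b^{1+\delta}=g^6\lambda b^{1+\delta}/5$.

If $c\le K$, then $b=1$ and $|\sigma|\le g^7c/5$. If $c>K$, then $b\le2c/K$. Since
$K^\delta=g^9$, we get
\[
|\sigma|\le Kg^{16}(2c/K)^{1+\delta}/5\le g^7c^{1+\delta}.
\]

\emph{Late walks.} Cut $\tau$ into consecutive pieces $\tau^1,\tau^2,\dots$ of length
at most $b$, one for each phase. Some pieces may be empty. Write
$a^i=a_{\tau^1\cdots\tau^i}(W)$, and let $\sigma$ denote the sequence built so far.
During phase $i$, a walk is \emph{late} if it is not lost and $a_\sigma(W)<a^i$. The
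walks that are still late at the end of a phase become \emph{lost}, and remain so.
Initially no walk is lost. At the end, $\Delta_\nu(\tau,\sigma)$ is at most the mass
of the lost walks.

Consider the start of a pass in phase $i$. Let $\ell$ be the mass of the late walks,
and let $\mu$ be the law of the token's position given that the walk is late. The
current fluid $f$ has mass at most $1$, so
\begin{equation}\label{eq:mix}
f/|f|\ge\ell\mu .
\end{equation}
Being late depends only on the nodes of $W$ up to the token's current position. So,
given that the walk is late, its remaining part $W'$ is a walk started from $\mu$.

A late walk is not lost, so $a_\sigma(W)\ge a^{i-1}$, where $a^0=0$. The letters that
it still needs in order to reach $a^i$ therefore form a subsequence of $\tau^i$.
After a sequence $\pi$ is appended, it remains late only if
$a_\pi(W')<a_{\tau^i}(W')$. The new late mass thus satisfies
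\begin{equation}\label{eq:late}
\ell'\le\ell\,\Delta_\mu(\tau^i,\pi)\le\ell .
\end{equation}

\emph{Coupling.} Attach in advance an independent coin to each node draw, with
probability $1/\Lambda$ of heads. If $\ell\ge1/\Lambda$, then \eqref{eq:mix} lets us
realize the draw from $f/|f|$ as follows. On heads, draw from $\mu$. On tails, draw
from $(f/|f|-\mu/\Lambda)/(1-1/\Lambda)$. If $\ell<1/\Lambda$, ignore the coin.

Let $\mathcal E$ be the event that all the coins of the sparse stages show heads, and
that each dense stage $k$ has at least $m_k$ heads. Condition on any outcome of the
coins in $\mathcal E$. Whenever $\ell\ge1/\Lambda$, the enlarged pass contains a pass
for $(\mu,b)$ as a subsequence, formed by the first $m_k$ heads of each stage. By
Lemma~\ref{lem:cover} and \eqref{eq:late}, each step then divides the expectation of
$\ell\,\mathbf 1\{\ell\ge1/\Lambda\}$ by at least $2$.

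By \eqref{eq:param}, the expected mass lost in one phase is therefore at most
$1/\Lambda+2^{-g}\le2/\Lambda$. The expected total is at most $2K/\Lambda=1/(4g)$. So,
given $\mathcal E$, the lost mass is at most $1/(2g)$ with probability at least $1/2$.

It remains to bound $\Pr(\mathcal E)$. A sparse stage has $B_k\le2\Lambda^{2q+1}$, so
the number of sparse coins is at most
\[
KgJ\cdot2g^3\Lambda^{2q+1}\le\Lambda^{2q+3}.
\]
There are at most $KgJ\le\Lambda^2$ dense stages. Each has enough heads with
probability at least $1/2$, because an integer mean of a binomial law is a median. By
\eqref{eq:param},
\[
\tfrac12\Pr(\mathcal E)\ge2^{-1-\Lambda^2-\Lambda^{2q+3}\log\Lambda}
\ge2^{-\Lambda^{2q+4}}\ge1/C ,
\]
which completes the proof. \qed
\end{proof}

\subsection{From candidates to lotteries}

A long list of candidates contains a good answer to each $\tau$. We need one short
lottery that answers all of them.

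\begin{lemma}[after \cite{CJMW}]\label{lem:lottery}
Given a node $u$ and a list $\mathcal C$ of sequences, one can compute in expected
polynomial time a lottery $U$ on concatenations of $8g$ members of $\mathcal C$, such
that $\E\,\Delta_u(\sigma,U)\le1/(2g)$ for every $\sigma\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $\kappa=8g$ and $t_0=\kappa\lceil\log(2|\mathcal C|)\rceil$. Give weight $1$ to each
member of $\mathcal C$. In round $t=1,\dots,t_0$, draw $\kappa$ members independently,
in proportion to the weights, and let $U_t$ be their concatenation.

Let $\sigma$ be one more such draw. For a fixed walk, $a_\sigma(W)$ strictly exceeds
the values of the $\kappa$ other draws with probability at most $1/(\kappa+1)$, by
symmetry. So the weighted average of $\Delta_u(\sigma,U_t)$ over $\sigma$ is at most
$2/\kappa$ with probability at least $1/2$. Redraw $U_t$ until this holds. Then
multiply the weight of each $\sigma$ by $1+\Delta_u(\sigma,U_t)$.

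At the end, the total weight is at most $|\mathcal C|e^{2t_0/\kappa}$, and the weight
of $\sigma$ is at least $2^{\sum_t\Delta_u(\sigma,U_t)}$. Hence
\[
\frac1{t_0}\sum_{t=1}^{t_0}\Delta_u(\sigma,U_t)
\le\frac{\log|\mathcal C|}{t_0}+\frac{2\log e}{\kappa}\le\frac4\kappa .
\]
Take $U$ uniform on $U_1,\dots,U_{t_0}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $C$, and build the lotteries in order of increasing budget. To build $U(u,c)$,
draw $\lceil C(c\ln(n+1)+\ln(100nC))\rceil$ independent candidates for $(e_u,c)$ and
apply Lemma~\ref{lem:lottery}. The resulting length is at most
$8g^8c^{1+\delta}\le g^9c^{1+\delta}$, as required.

Suppose that the earlier lotteries are valid. There are at most $(n+1)^c$ sequences
$\tau$ of length at most $c$. By Lemma~\ref{lem:cand} and a union bound, except with
probability $1/(100nC)$, the list contains for each of them a candidate $\sigma$ with
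$\Delta_u(\tau,\sigma)\le1/(2g)$. In that case $U(u,c)$ is valid by
\eqref{eq:triangle}. So all the lotteries are valid with probability at least $0.99$.

Now start from the fluid $Z$ and perform $t=\lceil\log(1/\eps)\rceil+1$ rounds. In a
round with current fluid $f\ne0$, draw $\lceil C\ln(100t)\rceil$ candidates for
$(f/|f|,C)$, and append the one that leaves the least fluid. The total length is at
most $tg^7C^{1+\delta}\le tC^{1+2\delta}$.

Assume that $C\ge\OPT(\eps)$, and let $\tau$ be optimal. Applied to the current fluid,
$\tau$ leaves a mass of at most $\eps$, since inserting letters before $\tau$ can only
help. If the lotteries are valid, then with probability at least $0.99$ every round
draws a candidate $\sigma$ with $\Delta_{f/|f|}(\tau,\sigma)\le1/g$. By
Lemma~\ref{lem:token}, such a candidate leaves at most $\eps+|f|/g$. The final mass is
then at most
\[
\frac{\eps}{1-1/g}+g^{-t}\le(1+3/g)\,\eps .
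\]
Choose $c_\eta$ large enough that, for all $C\ge c_\eta$, the estimates above hold and
$3/g\le\eta$.

Since $\OPT(\eps)$ is unknown, try $C=c_\eta,2c_\eta,4c_\eta,\dots$ Stop as soon as the
computed sequence satisfies $r(\sigma)\le(1+\eta)\eps$, which can be checked exactly.
With probability at least $0.98$, this happens for some $C\le2c$. The length bound
follows from $\delta=O(\psi(C))$.

For each $C$, all lists and sequences have polynomial size and all rational numbers
have polynomially many bits. Each rational distribution can be sampled exactly in
expected polynomial time. The expected time spent on the values $C\le2c$ is therefore
polynomial. It is exceeded tenfold with probability at most $1/10$. \qed

\section{Hardness of scheduling}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1/2]$. Consider weighted directed graphs on $n$ nodes, with $P$
stochastic, $Z$ uniform and $d=1-n^{-2}$. Say that an algorithm has ratio $\rho(n)$ if
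it returns a sequence $\sigma$ with $r(\sigma)\le1/2$ and
$|\sigma|\le\rho(n)\,\OPT(\eps)$.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm
has a constant ratio.
\item[(b)] Suppose that, for some $\xi>0$, no bounded-error randomized algorithm decides
3-SAT formulas of size $m$ in time $O(2^{m^\xi})$. Then, for some $a>0$, no randomized
polynomial-time algorithm has ratio $n^{a/\log\log n}$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}

On these instances $r(\sigma)$ is the true error $|x-H_\sigma|$, and
$\OPT(\eps)=O(n^3)$. We first create a gap slightly larger than $1$ in the cost of
crossing a gadget. We then multiply the gap by substituting the gadget into itself,
without letting the error probabilities accumulate.

\subsection{Settings}

We use the following form of the PCP theorem \cite{Feige}. There is a polynomial
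reduction from 3-SAT to formulas with three literals per clause and five occurrences
per variable. It preserves satisfiability, and it maps an unsatisfiable formula to one
in which every assignment violates a constant fraction of the clauses.

Create a triangle for each clause, and join opposite literals. The resulting undirected
graph $G_0$ has $s$ vertices and degrees at most $6$. For an absolute rational constant
$\alpha\in(0,1/3]$, its minimum vertex cover satisfies
\[
\vc(G_0)\le2s/3\ \text{ (satisfiable case)},\qquad
\vc(G_0)\ge(2/3+\alpha)s\ \text{ (otherwise)}.
\]
By taking disjoint copies, we may assume that $s$ exceeds any given constant.

Fix a constant $\theta\le\alpha/5400$ with $1/\theta$ an integer, and let
$\zeta=\alpha\theta/100$, so that $54\theta^2\le\zeta$. Put
\begin{gather*}
L=3s/\theta,\qquad T=L+5s/3,\qquad T'=T+\alpha s,\qquad\varphi=s^{-2},\\
R=\lceil3\zeta^{-1}\log s\rceil,\qquad D=2^{\lfloor(1-2\zeta)R\rfloor},\qquad
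\ell=(1-3\zeta)RT',\\
Y=DRT,\qquad Y'=\lfloor(1-\zeta)D\ell\rfloor .
\end{gather*}
Since $T\le4s/\theta$, we have $T'\ge(1+25\zeta)T$. Hence, for large $s$,
\begin{equation}\label{eq:gap}
Y'\ge(1+\zeta)Y .
\end{equation}

A \emph{gadget} is an undamped chain with an entry node, from which the token eventually
leaves. A \emph{cell} is the gadget made of the vertices of $G_0$ and a path
$z_1\to\dots\to z_L$, with entry $z_1$ and the following moves.
\begin{itemize}
\item From $z_i$ with $i<L$, the token goes to $z_{i+1}$.
\item From $z_L$, it leaves the cell with probability $1/2$. Otherwise it goes to a
uniform vertex of $G_0$.
\item From a vertex of $G_0$, it goes to each neighbor with probability $\theta$, and to
$z_1$ with the remaining probability.
\end{itemize}
Let $X$ consist of $D$ cells in series. It has $|X|=D(L+s)=s^{O(1)}$ nodes.

Let $X_0$ be a single node, which the token leaves in one diffusion. To obtain $X_{j+1}$,
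replace each node $v$ of $X$ by a copy of $X_j$. A token that leaves the copy of $v$ makes
the move of $v$ in $X$, and goes to the entry of the corresponding copy. Thus a walk in
$X_{j+1}$ is an \emph{outer} walk in $X$ in which each visit is replaced by an independent
walk in $X_j$. The gadget $X_k$ has $|X|^k$ nodes.

For an integer $y$, we say that a gadget is
\begin{itemize}
\item \emph{$y$-easy} if some sequence of length at most $y$ makes the token leave with
probability at least $1-\varphi$, from every starting node;
\item \emph{$y$-hard} if every sequence of length less than $y$ makes the token leave with
probability at most $\varphi$, when it starts from the entry.
\end{itemize}
The gadget $X_0$ is both $1$-easy and $1$-hard.

\subsection{Results}

\begin{lemma}\label{lem:easy}
In the satisfiable case, if $X_j$ is $y$-easy, then $X_{j+1}$ is $Yy$-easy.
\end{lemma}

\begin{proof}
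Let $S$ be a minimum vertex cover. A \emph{block} for a cell lists $S$, then the other
vertices of $G_0$, then $S$ again, then $z_1,\dots,z_L$. It has length at most $T$, and it
contains both orientations of every edge of $G_0$ as subsequences. Replace each letter of
the block by the good sequence of the corresponding copy of $X_j$.

Start the token anywhere in the cell. Except with probability $(6\theta)^2$, the outer walk
visits at most two vertices of $G_0$ before it reaches the path. In that case its part up to
$z_L$ is a subsequence of the block. This part has at most $L+2$ visits. Each corresponding
inner walk is a subsequence of its good sequence except with probability $\varphi$.

For large $s$ we have $(L+2)\varphi\le\theta^2$. So one block makes the token leave the cell
with probability at least $(1-37\theta^2)/2$. The token stays with probability at most
\[
(1+37\theta^2)/2\le2^{-(1-54\theta^2)}\le2^{-(1-\zeta)} .
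\]
Apply $R$ blocks to each cell in turn. The length is at most $Yy$, and the failure
probability is at most $D\,2^{-(1-\zeta)R}\le2^{-\zeta R}\le\varphi$. \qed
\end{proof}

\begin{lemma}\label{lem:cell}
In the unsatisfiable case, a token started at the entry of a cell of $X$ is still in the
cell after $\sigma$ with probability at least $\frac23\,2^{-|\sigma|/T'}$.
\end{lemma}

\begin{proof}
Contract the path to a single node $z$. In $\sigma$, replace every $L$-th path letter by $z$
and delete the other path letters. Every crossing of the path contains a replaced letter, so
this can only help the token to leave. Letters after the last $z$ cannot make it leave. We
are left with blocks $\chi_1z,\dots,\chi_tz$, where each $\chi_i$ is a word on the vertices
of $G_0$ and $\sum_i(|\chi_i|+L)\le|\sigma|$.

Consider a block $\chi z$. Let $\beta$ be the probability that a token started at a uniform
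vertex of $G_0$ does not reach $z$ during $\chi$. Suppose that $n_0$ vertices are absent from
$\chi$ and that $n_2$ vertices occur more than once. Then $|\chi|\ge s-n_0+n_2$.

At least $\vc(G_0)-n_0-n_2$ edges join two vertices that occur exactly once. Each such edge has
an orientation that is not a subsequence of $\chi$, and the walk starts with this orientation
with probability $\theta/s$. A token that starts at an absent vertex also fails. These events
are disjoint, so
\[
s\beta\ge n_0+\theta\big(\vc(G_0)-n_0-n_2\big)
\ge\theta\big(\vc(G_0)+s-|\chi|\big)\ge\theta\,(T'-L-|\chi|).
\]
Let $y=1-(|\chi|+L)/T'$. If $y>0$, then $\beta/3\ge(T'-L-|\chi|)/L\ge y$, and $1+y\ge2^y$.
Hence, whatever the sign of $y$,
\begin{equation}\label{eq:block}
\tfrac12(1+\beta/3)\ge2^{-(|\chi|+L)/T'} .
\end{equation}

After a block, call the token \emph{fresh} if the last letter moved it from $z$ to a uniform
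vertex. Give a fresh token weight $1$. Give any other token in the cell weight $2/3$, including
the initial one, and give a token that has left weight $0$.

After the block $\chi z$, a token that was fresh has expected weight
$(1-\beta)/2+2\beta/3=\frac12(1+\beta/3)$. Any other token in the cell has expected weight at
least $1/2$, which is at least $\frac23\cdot\frac12(1+\beta/3)$. So each block multiplies the
expected weight by at least the quantity in \eqref{eq:block}. The probability of staying is at
least the final expected weight. \qed
\end{proof}

\begin{lemma}\label{lem:hard}
In the unsatisfiable case, if $X_j$ is $y$-hard, then $X_{j+1}$ is $Y'y$-hard.
\end{lemma}

\begin{proof}
Let $|\sigma|<Y'y$. At least $\zeta D$ cells of $X_{j+1}$ receive at most $\ell y$ letters of
$\sigma$. Consider one of them, and start a token at its entry. For each copy of $X_j$ in this
cell, mark every $y$-th letter of $\sigma$ that belongs to the copy. The marks form a sequence
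$\hat\sigma$ on a cell of $X$, of length at most $\ell$. By Lemma~\ref{lem:cell}, the outer walk
in the cell fails to be a subsequence of $\hat\sigma$ with probability at least
$\frac23\,2^{-(1-3\zeta)R}$.

Fix such an outer walk. It has a prefix of at most $\ell+1$ visits that is not a subsequence of
$\hat\sigma$. Call a visit \emph{fast} if it is completed within fewer than $y$ letters of its
copy. Given the past, a visit is fast with probability at most $\varphi$. A completed visit that
is not fast contains a mark of its copy. So the token cannot complete the prefix unless one of
its visits is fast. This has probability at most $(\ell+1)\varphi\le1/2$, since
$\ell=O(s\log s)$.

Thus the part of the walk that lies in this cell fails to be a subsequence of $\sigma$ with
probability at least $\frac13\,2^{-(1-3\zeta)R}$. The parts in different cells are independent.
The token therefore leaves $X_{j+1}$ with probability at most
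\[
\exp\big(-\tfrac13\,\zeta D\,2^{-(1-3\zeta)R}\big)
\le\exp\big(-\tfrac16\,\zeta\,2^{\zeta R}\big)
\le\exp\big(-\tfrac16\,\zeta s^3\big),
\]
which is at most $\varphi$ for large $s$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
By Lemmas~\ref{lem:easy} and~\ref{lem:hard}, $X_k$ is $Y^k$-easy in the satisfiable case and
$(Y')^k$-hard otherwise. Send a token that leaves $X_k$ back to its entry. This defines a
stochastic matrix $P$ on $n=|X|^k$ nodes. Let $Z$ be uniform and $d=1-n^{-2}$.

Realize the damped walk as the undamped walk, killed independently with probability $1-d$ at
each step. The undamped walk splits into \emph{laps} $0,1,2,\dots$, each of which ends when the
walk leaves $X_k$. From any node, the expected time to leave a cell is at most $2(L+2)$, so the
expected time to leave $X$ is at most $2|X|$. By induction, a lap has expected length at most
$(2|X|)^k\le n^2/10$.

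Let $\omega$ be the probability of being killed during a lap that starts from the entry. Then
$0<\omega\le1/10$, and $\omega$ can be computed by solving a linear system of size $n$. The
probability of being killed in lap $0$ is also at most $1/10$.

\emph{Satisfiable case.} The killing occurs in one of the first
$t=\lceil4/(\omega\eps)\rceil$ laps except with probability $\eps/2$, by Markov's inequality.
Each repetition of the good sequence completes the current lap with probability at least $1/2$.
So $\lceil4t/\eps\rceil$ repetitions complete $t$ laps except with probability $\eps/2$. This
gives
\begin{equation}\label{eq:yes}
\OPT(\eps)\le\frac{21\,Y^k}{\omega\eps^2}.
\end{equation}

\emph{Unsatisfiable case.} Let $t=\lfloor1/(10\omega)\rfloor\ge1/(20\omega)$. With probability at
least $4/5$, there is no killing in the laps $0,\dots,t$. Each of the laps $1,\dots,t$ is
completed within fewer than $(Y')^k$ letters with probability at most $\varphi$. The probability
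that this happens for at least half of them is at most $2\varphi$. So a sequence of length less
than $t(Y')^k/2$ leaves a mass of at least $4/5-2\varphi>1/2$, and
\begin{equation}\label{eq:no}
\OPT(1/2)\ge\frac{(Y')^k}{40\,\omega}.
\end{equation}

By \eqref{eq:gap}, \eqref{eq:yes} and \eqref{eq:no}, an algorithm with ratio less than
$(1+\zeta)^k\eps^2/840$ decides the formula. One accepts if its output has $r(\sigma)\le1/2$ and
is shorter than the bound in \eqref{eq:no}. Taking $k$ constant proves (a).

For (b), take $k=\lceil m^{\xi/2}\rceil$, and let $A$ be a constant with $|X|\le m^A$. Then
$k\le\log n\le Ak\log m$. A time polynomial in $n$ is therefore $O(2^{m^\xi})$. Moreover
$\log\log n\ge(\xi/2)\log m$, so
\[
n^{a/\log\log n}\le2^{2aAk/\xi}.
\]
If $2aA/\xi<\log(1+\zeta)$, this is less than $(1+\zeta)^k\eps^2/840$ for large $m$. \qed
\end{proof}

Each level of the construction adds at most $s+1$ outgoing links to a node. In (b), all
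out-degrees are therefore $(\log n)^{O(1)}$. So (b) remains true, with a smaller $a$, when a
diffusion is charged its number of outgoing links.

\section{Conclusion}\label{sec:conclusion}

We showed that, on every directed graph and for every damping factor, a randomized algorithm
can plan a sequence of $\OPT^{1+o(1)}\log(2/\eps)$ diffusions that reaches the precision
$(1+\eta)\eps$, in time polynomial in the input size and in $\OPT$. Under the hypothesis of
Theorem~\ref{thm:hard}(b), and for damping $1-n^{-2}$, a loss of $n^{\Omega(1/\log\log n)}$
cannot be avoided in polynomial time.

Three questions remain. The first is the exact power of $\log\log n$ in the exponent, which our
bounds place between $1/2$ and $1$. The second is whether the factor $1+\eta$ on the precision
can be removed in general. The third is whether a scheduler with a comparable guarantee can run
at a cost close to that of the diffusions it performs.

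\end{document}
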